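\documentclass[a4paper,12pt,oneside]{amsart}
\usepackage[paper=a4paper,left=25mm,right=25mm,top=30mm,bottom=30mm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\one}{\mathbf{e}}
\newcommand{\LL}{\mathcal{L}}

\title[Sharp recurrence conditions for the Lindley process]{Sharp recurrence conditions for the multidimensional Lindley process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study recurrence of a Lindley process with dependent coordinates, possibly coupled with a lattice random walk. In dimension two, let one increment be centred and in $L^p$, and let the other have positive mean and lie in $L^q$, where $1\le p,q<\infty$. These assumptions force recurrence if and only if $1/p+1/(2q)\le1$. In any dimension we give a necessary and sufficient recurrence criterion which imposes nothing on the positive recurrent coordinates. It requires the remaining increments to be centred with a finite non-degenerate covariance matrix and, if two or more Lindley coordinates are null recurrent, an $L^2\log L$ condition on their increments. No smaller power of the logarithm suffices.
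\end{abstract}

\maketitle

\section{Introduction}
Consider $d$ single server queues driven by a common source of randomness. Let $(Y_n,V_n)_{n\ge1}$ be independent copies of a random vector $(Y,V)\in\mathbb R^d\times\mathbb Z^k$, where $k\ge0$ and $\p(Y^i>0)>0$ for every $i$. The Lindley process (LP) is given by
\[
W_0=0,\qquad W_n=\max\{W_{n-1}-Y_n,0\},\quad n\ge1,
\]
with the maximum taken in each coordinate. We put $S_n=Y_1+\dots+Y_n$ and $Z_n=V_1+\dots+V_n$ and study the pair $(W,Z)$, which for $k=0$ is just the LP. We call it \emph{recurrent} if $\liminf(|W_n|+|Z_n|)<\infty$ a.s., and \emph{transient} if $|W_n|+|Z_n|\to\infty$ a.s. Under the customary assumption $\p(Y^1>0,\dots,Y^d>0)>0$, recurrence means a.s.\ return to the origin, see Lemma \ref{lem:dich}.

The behaviour of one coordinate $W^i_n=\max_{l\le n}S^i_l-S^i_n$ is classical, see \textsc{Lindley} \cite{Li} and \textsc{Feller} \cite[Ch.~XII]{Fe}. If $S^i_n\to+\infty$, then $W^i$ is positive recurrent and we call the coordinate \emph{subcritical}. If $S^i$ oscillates, then $W^i$ is null recurrent and we call it \emph{critical}. If $S^i_n\to-\infty$, the whole process is transient, and we exclude this case throughout. Let $I$ be the set of critical coordinates and $d_0=|I|$. Deleting the subcritical coordinates gives the \emph{reduced process} $(W^I,Z)$. Its recurrence is necessary for that of $(W,Z)$, and we ask when it is sufficient.

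\textsc{Cygan and Kloas} \cite{CK} proved that $W$ is positive recurrent if all coordinates are subcritical, and they gave conditions for recurrence of two independent critical coordinates. For $d=k=1$ their Theorem 3.5 gives recurrence in three cases. In the first, $W$ is subcritical and $Z$ is centred. In the other two, $Z$ is symmetric, of finite range and independent of $W$, while $S$ oscillates and either has finite variance or is attracted to a stable law with positivity parameter in $(1/2,1)$.

Dependent coordinates were treated for $d=2$, $k=0$ by \textsc{Peign\'e and Woess} \cite{PW}; see also \textsc{da Costa, Menshikov and Wade} \cite{CMW}. The centred case of \cite{PW} rests on the exit time asymptotics of \textsc{Denisov and Wachtel} \cite{DW1}. These asymptotics also settle centred processes in higher dimensions if sufficiently many moments beyond the second exist \cite{DW1,DW2}, and in the plane they give recurrence for non-negative correlation under an $L^2\log L$ condition \cite{DW3}. When $\e Y^1=0<\e Y^2$, recurrence is proved in \cite{PW} with $2+\varepsilon$ moments of $Y$ and $3+\varepsilon$ moments of the negative part of $Y^2$. By recent work of \textsc{Nguyen and Wachtel} \cite{NW}, second moments of both coordinates are enough. For a different model, the open Jackson network without overloaded nodes, \textsc{Popov} \cite{Po} has shown that subcritical nodes never affect recurrence.

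For the LP they can affect it, and we find the moment conditions which rule this out. Our main results are the following.

\vspace*{0.1cm}
\noindent 1) If $d_0=0$, or if $I=\{1\}$ and $\e(Y^1_+)^2<\infty$, then $(W,Z)$ and the reduced process are of the same type. No further assumption is made on the subcritical coordinates, on $Z$, or on the dependence. For $I=\{1\}$ the same holds if $Y^1_+\in L^p$ and $Y^j_-\in L^q$ for $j\ne1$, where $1\le p,q<\infty$ and
\begin{equation}\label{pq}
\frac1p+\frac1{2q}\le1 .
\end{equation}
For every other pair $(p,q)$ there is a transient two-dimensional LP with these moments and $\e Y^1=0<\e Y^2$ (Theorems \ref{thm:one} and \ref{thm:sharp}). For $p=q$ the threshold is thus $3/2$.

\vspace*{0.1cm}
\noindent 2) Let $(Y^I,V)$ be centred with a finite non-degenerate covariance matrix, and let $Y^I\in L^2\log L$ if $d_0\ge2$. Whatever the subcritical coordinates are, $(W,Z)$ is recurrent if and only if $\kappa+k\le2$, where $\kappa$ is the Brownian exponent of the orthant for the covariance of $Y^I$ (Theorem \ref{thm:main}). With $L^2\log^\theta L$, $\theta<1$, this fails already for $d=3$, $k=0$ (Example \ref{ex:log}).

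\vspace*{0.1cm}
Section \ref{sec:tools} contains the tools. These include an exact integral test behind \eqref{pq} and a criterion suited to heavy tails. It ends with a necessary and sufficient form, for centred aperiodic walks of finite variance, of the local theorem \cite[Theorem 2.1]{CK}. In Section \ref{sec:LP} we treat first at most one critical coordinate and then the general case. The three cases of \cite[Theorem 3.5]{CK} are extended by Theorem \ref{thm:one}, Corollary \ref{cor:heavy} and Theorem \ref{thm:main}, respectively.

\vspace*{0.2cm}
\noindent\textit{Notation.} We write $x_\pm=\max\{\pm x,0\}$ and $\one=(1,\dots,1)$. Inequalities between vectors are coordinatewise. The positive constants $c,C$ may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

\section{Time reversal and subordination tools}\label{sec:tools}

In this section we observe the subcritical coordinates at the zeros of the critical ones. We begin with two standard facts. Reversing the order of the first $n$ steps gives, as in \cite[Lemma 1.5]{PW},
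\begin{equation}\label{rev}
\p(W_n\le x,\ Z_n=z)=\p(x+S_l\ge0\text{ for all }l\le n,\ Z_n=z),\qquad x\ge0 .
\end{equation}
By the Kolmogorov--Rogozin inequality \cite{Pe}, every real random walk $R$ with non-constant step satisfies
\begin{equation}\label{conc}
\sup_z\p(z\le R_n\le z+r)\le C(1+r)n^{-1/2},\qquad r\ge0,\ n\ge1 .
\end{equation}
The first lemma applies to the reduced process as well.

\begin{lemma}\label{lem:dich}
Let $\mathcal G(r)=\sum_{n\ge0}\p(|W_n|\le r,Z_n=0)$. The process $(W,Z)$ is recurrent if $\mathcal G(r)=\infty$ for some $r\ge0$, and transient otherwise. If $\p(Y^1>0,\dots,Y^d>0)>0$, then recurrence is equivalent to $\mathcal G(0)=\infty$, that is, to a.s.\ return to the origin.
\end{lemma}

\begin{proof}
The LP is non-decreasing in its initial value. The Markov property at the first visit therefore gives
\begin{equation}\label{maxpr}
\sum_{n}\p(|W_n|\le r,Z_n=z)\le\mathcal G(r),\qquad z\in\mathbb Z^k,
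\end{equation}
which proves the transience assertion. For the same reason, the number $N$ of visits to $\{|w|\le r\}\times\{0\}$ before a given time satisfies $\e N^2\le2(\e N)^2$. If $\mathcal G(r)=\infty$, the Paley--Zygmund inequality yields infinitely many visits with positive probability. Changing finitely many steps moves the path by a bounded amount, so recurrence follows from Kolmogorov's zero-one law.

Under the last hypothesis, $\p(Y\ge\varepsilon\one,V=v)>0$ for some $\varepsilon>0$ and $v$. A run of $l\ge r/\varepsilon$ such steps leads from $\{|w|\le r\}\times\{0\}$ to $(0,lv)$. Hence $\mathcal G(r)=\infty$ implies $\mathcal G(0)=\infty$, by \eqref{maxpr} with $r=0$.
\end{proof}

To avoid moment assumptions on subcritical coordinates we use the function of \textsc{Erickson} \cite{Er}. For a real random variable $X$ with $\p(X>0)>0$ put
\[
J_X(0)=0,\qquad J_X(y)=\frac{y}{\e(X_+\wedge y)},\quad y>0 .
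\]
This function is non-decreasing and $J_X(y)/y$ is non-increasing. Hence it is subadditive, and $1\le J_X(y)\le C(1+y)$ for $y>0$. The first two parts of the next lemma are essentially in \cite{Er}.

\begin{lemma}\label{lem:J}
Let $R$ be a random walk with step $X$ such that $R_n\to+\infty$ a.s. Put $J=J_X$ and $\sigma(y)=\inf\{n\ge0:R_n\ge y\}$. Then
\begin{enumerate}
\item[(i)] $\e\sigma(y)\asymp J(y)$ and $\p(\sigma(y)\le n)\le n/J(y)$ for $y>0$;
\item[(ii)] $\e J(X_-)<\infty$;
\item[(iii)] there is $y_0>0$ such that $\e[e^{-X/y};X\ge-y]\le e^{-c/J(y)}$ for $y\ge y_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The variables $(X_n)_+\wedge y$, $n\le\sigma(y)$, add up to at least $y$. Wald's identity gives $\e\sigma(y)\ge J(y)$, and Markov's inequality gives the second claim of (i). The first strict ascending ladder epoch has finite mean, and the ladder height is at least $(X_1)_+$. Wald's identity for the heights truncated at $y$ shows that on average at most $2J(y)$ ladder steps are needed to reach $y$. This proves (i). The mean ladder epoch is at least $\int\e\sigma(y)\,\p(X_-\in dy)$, whence (ii).

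For (iii) we write
\[
1-\e[e^{-X/y};X\ge-y]\ge\e\big(1-e^{-X_+/y}\big)-\e\big(e^{(X_-\wedge y)/y}-1\big).
\]
If $\e X_+<\infty$, then $0<\e X<\infty$ and the right side is asymptotic to $\e X/y\asymp1/J(y)$. Otherwise $J(y)=o(y)$, and we bound the right side below by $1/(2J(y))-2\e(X_-\wedge y)/y$. The subtracted term is $o(1/J(y))$ by dominated convergence, because $(X_-\wedge y)J(y)/y\le J(X_-)$.
\end{proof}

Let $0=T_0<T_1<\dots$ be the successive zeros either of $W^I$ or of $(W^I,Z)$, and suppose that they are a.s.\ finite. They cut the sequence of steps into i.i.d.\ blocks. For $N_n=\#\{m\ge0:T_m<n\}$, the renewal property and Wald's identity give
\begin{equation}\label{ren}
\e N_n^2\le2(\e N_n)^2,\qquad \e N_n\cdot\e(T_1\wedge n)\le2n .
\end{equation}
For $j\notin I$ and $m\ge1$ we set
\[
B^j_m=\max_{T_{m-1}\le n\le T_m}S^j_n-S^j_{T_m},\qquad
\Delta^j_m=B^j_m-S^j_{T_{m-1}},\qquad D^j_m=\max_{1\le l\le m}\Delta^j_l .
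\]
We have $W^j_{T_m}=\max_{1\le l\le m}(B^j_l+S^j_{T_l}-S^j_{T_m})$. Reversing the order of the first $m$ blocks thus yields
\begin{equation}\label{blockrev}
\big((W^j_{T_m})_{j\notin I},Z_{T_m}\big)\overset{d}{=}(D_m,Z_{T_m}).
\end{equation}
This is the backward scheme of \textsc{Loynes} \cite{Lo} applied to excursions; compare also \textsc{Tanaka} \cite{Ta}. Since $0\le D^j_m\uparrow D^j_\infty$, the sequence $(W^j_{T_m})_m$ is tight if and only if $D^j_\infty<\infty$ a.s.

\begin{lemma}\label{lem:transfer}
Let $T_m$ be the zeros of $W^I$, with $T_m=m$ if $I=\emptyset$. If the reduced process returns to the origin a.s.\ and $(W^j_{T_m})_m$ is tight for every $j\notin I$, then $(W,Z)$ is recurrent.
\end{lemma}

\begin{proof}
Choose $r$ with $\p(|D_\infty|\le r)>0$. By \eqref{blockrev},
\[
\mathcal G(r)\ge\e\big[\#\{m\ge1:Z_{T_m}=0\};\,|D_\infty|\le r\big]=\infty .\qedhere
\]
\end{proof}

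For $I=\{1\}$ tightness can be characterized exactly. Let $T_m$ be the zeros of $W^1$, let $\tau=\inf\{n:S^1_n<0\}$, and put
\[
U(t)=\e(\tau\wedge t),\qquad h(x)=\e\,\#\{0\le n<T_1:W^1_n\le x\}.
\]
The function $U$ is concave, and $U(n)=\e N_n$ by \eqref{rev}. By duality, $h$ is the renewal function of the strict descending ladder heights of $S^1$. It vanishes on $(-\infty,0)$, $h(0)=1$, and $h(x+y)\le h(x)+h(y)$ for $y\ge0$. It is also the distribution function of the invariant measure of $W^1$, so that $\e h(x+Y^1)=h(x)$ for $x\ge0$. We abbreviate $J_j=J_{Y^j}$.

\begin{theorem}\label{thm:test}
Let $I=\{1\}$ and $j\ne1$. The sequence $(W^j_{T_m})_m$ is tight if and only if
\begin{equation}\label{test}
\e\big[h(Y^1)\,U\big(J_j(Y^j_-)\big)\big]<\infty .
\end{equation}
\end{theorem}

\begin{proof}
Write $R=S^j$, $X=Y^j$, $J=J_j$, $T=T_1$, $A=R_T$ and $B=B^j_1$, and let $\sigma(y)$ be the passage times of $R$. The function $\varphi=U\circ J$ is non-decreasing and subadditive, with $\varphi(0)=0$.

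We use the following criterion of \textsc{Goldie and Maller} \cite[Theorem 2.1]{GM}. If $(A_m,B_m)$ are i.i.d.\ copies of $(A,B)$, $B\ge0$ and $A_1+\dots+A_m\to\infty$ a.s., then $\sup_m(B_m-A_1-\dots-A_{m-1})$ is a.s.\ finite if and only if $\e J_A(B)<\infty$. It thus suffices to show that $J_A\asymp\varphi$ and that $\e\varphi(B)<\infty$ is equivalent to \eqref{test}.

\smallskip
\noindent\textit{Step 1: $J_A\asymp\varphi$.} Let $y>0$ and $\lambda(y)=\e\inf\{m:R_{T_m}\ge y\}$. Lemma \ref{lem:J}(i) for the walk $(R_{T_m})$ gives $\lambda\asymp J_A$. Clearly $\lambda(y)\ge\e N_{\sigma(y)}\ge1$. For $n=\lfloor J(y)/8\rfloor$ we have $\p(\sigma(y)\le n)\le1/8$, so \eqref{ren} and the Cauchy--Schwarz inequality give
\[
\e N_{\sigma(y)}\ge\e N_n-\e[N_n;\sigma(y)\le n]\ge U(n)/2 .
\]
Hence $\lambda\ge c\varphi$.

For the converse we count the ladder points of $(R_{T_m})$ below $y$ and use Wald's identity to get
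\[
\lambda(y)\le C\,\e\,\#\{n\ge0:W^1_n=0,\ 0\le R_n<y\}.
\]
Start a period at time $0$ and end it when $R$ has risen by at least $y$. Start the next period at the next visit of $R$ to $[0,y)$, and so on. Each period is the last one with conditional probability at least $\p(\inf_nR_n\ge0)>0$, so the mean number of periods is bounded. Cover a period by consecutive intervals of length $n_y=\lceil J(y)\rceil$. By Lemma \ref{lem:J}(i), the mean number of intervals is bounded. Given the past, an interval contains on average at most $U(n_y)\le2\varphi(y)$ zeros of $W^1$. Therefore $\lambda\le C\varphi$.

\smallskip
\noindent\textit{Step 2: estimates of $\e\varphi(B)$.} Since $B\ge(X_T)_-$,
\[
\e\varphi(B)\ge\sum_{n\ge1}\e\big[\varphi((X_n)_-);\,T\ge n,\ W^1_{n-1}\le Y^1_n\big]=\e\big[h(Y^1)\varphi(X_-)\big].
\]
In the other direction, telescoping the sequence $\max_{n\le l\le T}R_l$ gives
\[
B=\sum_{n=1}^T\Big(R_{n-1}-\max_{n\le l\le T}R_l\Big)_+ .
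\]
The $n$-th term is at most $(X_n)_-$. If it is positive, then $T-n<\sigma'((X_n)_-)$, where primes refer to the walk formed by the steps after time $n$. Let $M_l=\max_{0\le i\le l}S^1_i$. As $S^1_T\ge0$ and $W^1_{n-1}=-S^1_{n-1}$, we then also have
\[
W^1_{n-1}\le Y^1_n+M'_{\sigma'((X_n)_-)} .
\]
The steps from time $n$ on are independent of the earlier ones. Summing over $n$ and using the subadditivity of $\varphi$ and $h$, we obtain
\[
\e\varphi(B)\le\e\big[h(Y^1)\varphi(X_-)\big]+\int_{(0,\infty)}\varphi(y)\,\e h(M_{\sigma(y)})\,\p(X_-\in dy).
\]
It remains to see that the integral is always finite. By the definition of $h$ and \eqref{ren},
\[
\e h(M_n)=1+\sum_{i\ge1}\p(i<T\le i+n)\le1+\e(T\wedge n)\le 3n/U(n).
\]
Cutting time into intervals of length $n_y$, subadditivity and Wald's identity give
\[
\e h(M_{\sigma(y)})\le\e\lceil\sigma(y)/n_y\rceil\cdot\e h(M_{n_y})\le CJ(y)/\varphi(y).
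\]
So the integral is at most $C\,\e J(X_-)$, which is finite by Lemma \ref{lem:J}(ii).
\end{proof}

\begin{corollary}\label{cor:mom}
Condition \eqref{test} holds if $\e\big[Y^1_+J_j(Y^j_-)^{1/2}\big]<\infty$.
\end{corollary}

\begin{proof}
Let $u_n=\p(\tau>n)$. We have $\e[h(S^1_n);\tau>n]=1$. Distinguish whether $S^1_{2n}$ exceeds $\varepsilon\sqrt n$ or not. For small $\varepsilon$ and large $n$, Markov's inequality and \eqref{conc} give
\[
u_{2n}\le1/h(\varepsilon\sqrt n)+u_n/4 .
\]
By subadditivity, $u_{2n}h(\sqrt{2n})\le C+\frac12u_nh(\sqrt n)$. Thus $u_nh(\sqrt n)$ is bounded along the powers of $2$, and then for all $n$. It follows that $u_nh(x)\le C(1+x/\sqrt{n+1})$ for $x\ge0$, $n\ge0$. Summation gives $h(x)U(t)\le C(t+x\sqrt t)$ for $t\ge1$, and Lemma \ref{lem:J}(ii) completes the proof.
\end{proof}

Tightness is not needed when the reduced process returns to the origin often enough on every time scale. The next result holds for any $I$ and involves no moments.

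\begin{theorem}\label{thm:green}
Let $G(n)=\sum_{l<n}\p(W^I_l=0,Z_l=0)$. If $\liminf_nG(Ln)/G(n)>1$ for some integer $L$, then $(W,Z)$ is recurrent.
\end{theorem}

\begin{proof}
Since $G(n)\to\infty$, the zeros $T_m$ of $(W^I,Z)$ are finite. Markov's inequality and \eqref{ren} give $\p(T_m<n)\le G(n)/m$ and $\p(T_m\ge n)\le2m/G(n)$. Iterating the hypothesis shows that $\liminf_nG(Ln)/G(n)\to\infty$ as $L\to\infty$. Hence, with $t_m=\min\{n:G(n)\ge m\}$, both $T_{2m}/t_m$ and $t_m/T_m$ are tight. Consequently $T_{2m}/(T_{3m}-T_{2m})$ is tight. The zeros of a subcritical $W^j$ form a renewal process with finite mean, so the first of them after time $t$ is $t+o(t)$ a.s. Therefore, with probability tending to one, each $W^j$, $j\notin I$, has a zero in $[T_{2m},T_{3m}]$. In that case
\begin{equation}\label{record}
\max_{T_{2m}\le n\le T_{3m}}S^j_n\ge\max_{n\le T_{2m}}S^j_n\qquad\text{for all }j\notin I .
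\end{equation}

Consider the events
\[
E_l=\Big\{\max_{2^{l-1}<i\le2^l}\Delta^j_i\ge\max_{2^l<i\le2^{l+1}}\Delta^j_i\ \text{ for all }j\notin I\Big\}.
\]
The event $E_l$ depends only on the blocks with numbers in $(2^{l-1},2^{l+1}]$. Reversing their order shows that $\p(E_l)$ is the probability of \eqref{record} with $m=2^{l-1}$. Fix $l_0$ such that $\p(E_l)\ge3/4$ for $l\ge l_0$, and then $r$ such that $\p(|D_{2^{l_0}}|\le r)\ge1/2$. Put $\pi_{l_0-2}=1$ and
\[
\pi_l=\p\big(\{|D_{2^{l_0}}|\le r\}\cap E_{l_0}\cap\dots\cap E_l\big),\qquad l\ge l_0-1 .
\]
By independence, $\pi_l\ge\pi_{l-1}-\pi_{l-2}/4$. Induction, as in the Lov\'asz local lemma, gives $\pi_l\ge\pi_{l-1}/2$. On the event defining $\pi_l$ we have $D_{2^{l+1}}=D_{2^{l_0}}$. Thus $\p(|D_m|\le r)\ge c/m$, and $\mathcal G(r)=\infty$ by \eqref{blockrev}.
\end{proof}

The following consequence extends \cite[Proposition 3.3]{CK} and the second case of \cite[Theorem 3.5]{CK}. The subcritical coordinates may depend on the others in any way.

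\begin{corollary}\label{cor:heavy}
Let the walks $S^i$, $i\in I$, and $Z$ be independent. Suppose that $\p(S^i_n>0)\to\rho_i\in(0,1)$ for $i\in I$ and, if $k\ge1$, that $V$ is centred with a finite non-degenerate covariance matrix. Put $s=k/2+\sum_{i\in I}(1-\rho_i)$. Then $(W,Z)$ is recurrent if $s<1$ and transient if $s>1$.
\end{corollary}

\begin{proof}
By \eqref{rev} and the Spitzer--Rogozin theorem \cite[Section 8.9]{BGT}, $\p(W^i_n=0)$ varies regularly with index $\rho_i-1$. Also $\p(Z_n=0)\sim cn^{-k/2}$ along the multiples of the period. If $s<1$, then $G$ varies regularly with index $1-s>0$ and Theorem \ref{thm:green} applies. If $s>1$, then $G$ is bounded and the reduced process is transient by Lemma \ref{lem:dich}.
\end{proof}

In \cite{CK} the recurrence of $(W,Z)$ is derived from the local asymptotics of a finite range walk at an independent ladder epoch. We do not need them, but we close the section by determining when they hold for walks of finite variance. The condition is of the same kind as in the strong renewal theorem of \textsc{Caravenna and Doney} \cite{CD}; for power law steps see \textsc{Bloznelis} \cite{Bl}.

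\begin{theorem}\label{thm:local}
Let $Z$ be a strongly aperiodic walk on $\mathbb Z$ whose step $V$ is centred with finite variance. Let $\eta\in\{1,2,\dots\}$ be independent of $Z$ and $V$, and let $\chi(t)=\p(\eta>t)$ vary regularly with index $-\rho\in(-1,0)$. Then
\begin{equation}\label{loc}
\p(Z_\eta=x)\sim\frac{\rho\,(2\operatorname{Var}V)^\rho\,\Gamma(\rho+\frac12)}{\sqrt\pi}\,\frac{\chi(x^2)}{|x|},\qquad|x|\to\infty,
\end{equation}
if and only if
\begin{equation}\label{loccond}
\e\big[\sqrt\eta\,;\,(V-x)^2\le\eta\le x^2/4\big]=o\big(\chi(x^2)/|x|\big).
\end{equation}
This condition holds if $\rho<1/2$, or if $\e|V|^s<\infty$ for some $s>1+2\rho$.
\end{theorem}

\begin{proof}
Let $p_n(x)=\p(Z_n=x)$. By the local limit theorem and regular variation, $|x|\,\p(Z_\eta=x,\eta>\varepsilon x^2)/\chi(x^2)$ tends to
\[
\int_\varepsilon^\infty(2\pi t\operatorname{Var}V)^{-1/2}e^{-1/(2t\operatorname{Var}V)}\rho t^{-\rho-1}\,dt .
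\]
As $\varepsilon\downarrow0$, this increases to the constant in \eqref{loc}. So \eqref{loc} holds if and only if $\e[p_\eta(x);\eta\le\varepsilon x^2]$ is \emph{negligible}, meaning that its ratio to $\chi(x^2)/|x|$ vanishes when first $|x|\to\infty$ and then $\varepsilon\to0$. By Karamata's theorem, $x^{-4}\e[\eta^{3/2};\eta\le\varepsilon x^2]$ is negligible.

We have $p_n(y)\le C\sqrt n/(n+y^2)$ by \textsc{Spitzer} \cite[Sec.~7, P9 and P10]{Sp}. If no step lies within $|x|/4$ of $x$, then at the first time when $|Z|\ge|x|/8$ the walk is at distance at least $|x|/8$ from $x$. The Markov property at that time and Kolmogorov's inequality give
\[
p_n(x)\le C\,\e\Big[\frac{n^{3/2}}{n+(V-x)^2};\,|V-x|\le\frac{|x|}4\Big]+\frac{Cn^{3/2}}{x^4}.
\]
For large $|x|$ and $|y|\le|x|/4$,
\[
\e\Big[\frac{\eta^{3/2}}{\eta+y^2};\,\eta\le\frac{x^2}4\Big]\le C\,\e\Big[\sqrt\eta\,;\,y^2\le\eta\le\frac{x^2}4\Big].
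\]
Indeed, for large $|y|$ the part $\eta<y^2$ is at most $C|y|\chi(y^2)\le C|y|\,\p(y^2\le\eta\le4y^2)$, and for bounded $y$ the right side is bounded below. Hence \eqref{loccond} implies \eqref{loc}.

Conversely, apply Bonferroni's inequality to the events $\{|V_i-x|\le\sqrt n,\ Z_n=x\}$, $i\le n$. For a suitable $n_0$ this gives
\[
p_n(x)\ge c\sqrt n\,\p(|V-x|\le\sqrt n)-Cn^{3/2}x^{-4},\qquad n_0\le n\le x^2/4 .
\]
Under \eqref{loc}, the part $n_0\le\eta\le\varepsilon x^2$ of the expectation in \eqref{loccond} is therefore negligible. The part $\eta<n_0$ is bounded by a multiple of one fixed later term. The part $\eta>\varepsilon x^2$ is at most $|x|\chi(\varepsilon x^2)\p(|V|\ge|x|/2)=o(\chi(x^2)/|x|)$. This proves \eqref{loccond}.

Finally, the left side of \eqref{loccond} is at most $\p(|V|\ge|x|/2)\,\e[\sqrt\eta;\eta\le x^2]$. The last factor is $O(|x|\chi(x^2))$ if $\rho<1/2$ and $|x|^{o(1)}$ otherwise.
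\end{proof}

\section{Multidimensional Lindley process}\label{sec:LP}

We now apply these tools. The first subsection covers the two-dimensional problems of \cite{CK,PW} with at most one critical coordinate, and allows any number of additional subcritical ones. In the second we turn to several critical coordinates.

\subsection*{LP with at most one critical coordinate}\hspace*{\fill}

\begin{theorem}\label{thm:one}
Suppose that $I=\emptyset$, or that $I=\{1\}$ and \eqref{test} holds for every $j\ne1$. Then $(W,Z)$ is recurrent if and only if the reduced process is recurrent. In particular, $W$ is recurrent. Condition \eqref{test} holds in each of the following cases.\\
1. If $\e(Y^1_+)^2<\infty$.\\
2. If $\e(Y^1_+)^p<\infty$ and $\e(Y^j_-)^q<\infty$, where $p,q\in[1,\infty)$ satisfy \eqref{pq}.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:dich}, a recurrent reduced process with $d_0\le1$ returns to the origin a.s. If $I=\emptyset$, then $D^j_\infty=-\inf_nS^j_n<\infty$. If $I=\{1\}$, tightness follows from Theorem \ref{thm:test}. In both cases Lemma \ref{lem:transfer} applies.

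It remains to check the hypothesis of Corollary \ref{cor:mom}. In case 1 it follows from Lemma \ref{lem:J}(ii) and the Cauchy--Schwarz inequality. In case 2 it follows from $J_j(y)\le C(1+y)$ and H\"older's inequality.
\end{proof}

Condition \eqref{pq} cannot be relaxed. In the construction below, the first queue is balanced by rare large jumps, each of which brings much work to the second queue.

\begin{theorem}\label{thm:sharp}
Let $p,q\in[1,\infty)$ and $1/p+1/(2q)>1$. There is a random vector $Y\in\mathbb Z^2$ with
\[
\e|Y^1|^p<\infty,\quad\e|Y^2|^q<\infty,\quad\e Y^1=0<\e Y^2,\quad\p(Y^1>0,Y^2>0)>0,
\]
whose LP is transient.
\end{theorem}

\begin{proof}
Choose $0<\alpha<1/p$ and $0<\beta<1/q$ with $\theta=2\alpha+\beta-2>0$. Let $L=4/\theta$ and, for a small $\varepsilon>0$ and $l\ge0$, put
\[
\varepsilon_l=\varepsilon^{L^l},\qquad a_l=\lceil\varepsilon_l^{-\alpha}\rceil,\qquad b_l=\lceil\varepsilon_l^{-\beta}\rceil .
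\]
Let $Y=(a_l,-b_l)$ with probability $\varepsilon_l$, and call this a jump of type $l$. Distribute the remaining mass between $(1,1)$ and $(-1,1)$ so that $\e Y^1=0$. For small $\varepsilon$ this is possible and all the listed conditions hold.

Let $l\ge1$. Since $Y^2\le1$, a walk which stays in the quadrant up to time $b_l$ makes no jump of type $\ge l$ until then. Replace $Y^1$ by $0$ on all such jumps. The resulting variable is bounded in modulus by $a_{l-1}$ and has mean at most $-a_l\varepsilon_l$. Moreover, $a_{l-1}^2\le4\varepsilon_l^{-\theta/2}$. By \eqref{rev} and Hoeffding's inequality,
\[
\p(W_{b_l}=0)\le\exp\Big(-\frac{b_la_l^2\varepsilon_l^2}{2a_{l-1}^2}\Big)\le\exp\big(-\varepsilon_l^{-\theta/2}/8\big).
\]
The sequence $\p(W_n=0)$ is non-increasing and $b_{l+1}\le2\varepsilon_l^{-L}$. Hence
\[
\mathcal G(0)\le b_1+\sum_{l\ge1}b_{l+1}\,\p(W_{b_l}=0)<\infty,
\]
and Lemma \ref{lem:dich} gives transience.
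\end{proof}

Next we remove independence, symmetry and finite range from the third case of \cite[Theorem 3.5]{CK}. The argument follows the classical proof of recurrence by Chung and Ornstein.

\begin{proposition}\label{prop:WZ}
Let $k=1$ and let $(Y^1,V)$ be centred with a finite non-degenerate covariance matrix. Then $(W^1,Z)$ is recurrent.
\end{proposition}

\begin{proof}
Here $u_n=\p(\tau>n)\sim cn^{-1/2}$, see \cite[Ch.~XII]{Fe}. We have
\[
\e[Z_n^2;\tau>n]\le\e Z^2_{n\wedge\tau}=U(n)\operatorname{Var}V\le Cnu_n,
\]
and $\p(\tau>n,S^1_n\le a\sqrt n)\le C(a+n^{-1/2})u_{\lfloor n/2\rfloor}$ by \eqref{conc}. So for a small $a>0$ and large $n$,
\[
\p\big(\tau>n,\ S^1_n\ge a\sqrt n,\ |Z_n|\le\sqrt n/a\big)\ge u_n/2 .
\]
Use this at time $\lfloor n/2\rfloor$ and apply Donsker's theorem to the remaining steps. By monotonicity we may start their first coordinate from the lowest allowed value. The limiting Brownian motion, killed on leaving the half-plane, has a continuous and strictly positive transition density. Hence
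\[
\liminf_{n\to\infty}\sqrt n\,\p(\tau>n,|Z_n|\le\varepsilon\sqrt n)\ge c\varepsilon,\qquad0<\varepsilon\le1 .
\]
By \eqref{rev}, \eqref{maxpr} and Fatou's lemma with $n=\lceil tx^2\rceil$,
\[
\sum_n\p(W^1_n=0,Z_n=0)\ge\liminf_{x\to\infty}\frac1{2x+1}\sum_n\p(\tau>n,|Z_n|\le x)\ge c\int_1^\infty\frac{dt}t=\infty .\qedhere
\]
\end{proof}

\subsection*{LP in higher dimensions}\hspace*{\fill}

Assume that $\xi=Y^I$ is centred with a finite non-degenerate covariance matrix $\Sigma$. We put $\kappa=d_0$ if $d_0\le1$. For $d_0\ge2$ let $K=(0,\infty)^{d_0}$, $\LL=\frac12\sum\Sigma_{il}\partial_i\partial_l$ and
\[
\kappa=\sqrt{\lambda_1+(d_0/2-1)^2}-(d_0/2-1),
\]
where $\lambda_1$ is the first Dirichlet eigenvalue of the intersection of $\Sigma^{-1/2}K$ with the unit sphere. There is a positive $\LL$-harmonic function $v$ on $K$ which is homogeneous of degree $\kappa$ and vanishes continuously on $\partial K$. Brownian motion with generator $\LL$ started at $x$ stays in $K$ up to time $t$ with probability asymptotic to $cv(x)t^{-\kappa/2}$, see \textsc{Ba\~nuelos and Smits} \cite{BS}. In particular, $v$ is non-decreasing in each coordinate. For $d_0=2$ we have $\kappa=\pi/\arccos(-\varrho)$, where $\varrho$ is the correlation coefficient of $\xi$. By comparison with this case, $\kappa>1$ whenever $d_0\ge2$.

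We write $\delta(x)=\min_ix_i$ and $\ell(x)=\sum_ix_i$, and denote by $\tau_x$ the exit time of $x+S^I_n$ from $\overline K$. In the next three lemmas $d_0\ge2$. The first two modify $v$ to obtain super- and submartingales, an idea used by \textsc{McConnell} \cite{Mc} and in \cite{DW3}.

\begin{lemma}\label{lem:super}
Let $x\in\overline K$. Then $\p(\tau_x>n)=O(n^{-a/2})$ for some $a>1$. If $\kappa>2$, then $\e\tau_x<\infty$.
\end{lemma}

\begin{proof}
Take $a=2$ if $\kappa>2$, and $a\in(1,\kappa)$ otherwise. The cone $\{z:\delta(z)+\varepsilon\ell(z)>0\}$ contains $\overline K\setminus\{0\}$. For small $\varepsilon$ it is the image of $K$ under a linear map close to the identity, so by the variational formula for $\lambda_1$ its exponent $\kappa'$ exceeds $a$. Let $v'$ be its harmonic function and $\psi=(v')^{a/\kappa'}$. Euler's identity gives $\nabla v'\ne0$, whence $\LL\psi\le-c|z|^{a-2}$ on $\overline K\setminus\{0\}$. Modify $\psi$ outside a conic neighbourhood of this set so that it becomes positive, smooth and homogeneous of degree $a$ on $\mathbb R^{d_0}\setminus\{0\}$.

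Considering $|y|\le|z|/2$ and $|y|>|z|/2$ separately, we see that
\[
|\psi(z+y)-\psi(z)-y\cdot\nabla\psi(z)|\le C|z|^{a-2}|y|^2 .
\]
By dominated convergence, $\e\psi(z+\xi)-\psi(z)=\LL\psi(z)+o(|z|^{a-2})$ as $|z|\to\infty$. So for large $r$ the process $\psi(r\one+x+S^I_{n\wedge\tau_x})$ is a non-negative supermartingale. If $a=2$, its drift before $\tau_x$ is at most $-c$, and thus $\e\tau_x<\infty$. In all cases $\e[|x+S^I_n|^a;\tau_x>n]\le C$. Together with \eqref{conc} this gives $\p(\tau_x>2n)\le\frac14\p(\tau_x>n)+Cn^{-a/2}$, and the first claim follows by iteration.
\end{proof}

For recurrence we use the condition
\begin{equation}\label{llogl}
\e\big[|Y^I|^2\log(1+|Y^I|)\big]<\infty .
\end{equation}
Let $\gamma(s)=\e[|\xi|^3/(|\xi|+s)]$. This function decreases, $s\gamma(s)$ increases, and $|\gamma'(s)|\le\gamma(s)/s$. Condition \eqref{llogl} says exactly that $\int_1^\infty\gamma(s)\,ds/s<\infty$. In particular, it implies $\gamma(s)\log s\to0$.

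\begin{lemma}\label{lem:sub}
If $\kappa\le2$ and \eqref{llogl} holds, there is a function $f\ge0$, vanishing outside $K$, such that $\e f(x+\xi)\ge f(x)$ for all $x$ and
\[
c\delta(x)^2-C|x|\le f(x)\le C|x|^2,\qquad x\in K .
\]
\end{lemma}

\begin{proof}
We first derive two boundary estimates of a well-known type, cf.\ \cite[Ch.~11]{CS}. Let $x\in K$, $\delta=\delta(x)$ and $z=x-\delta\one\in\partial K$. The part of $K$ within distance $r$ of $z$ lies in a half-ball, and there $v\le v(z+r\one)$. Comparison with the harmonic measure of the curved part of the half-ball gives
\[
v(z+s\one)\le C(s/r)\,v(z+r\one),\qquad0<s\le r .
\]
With $s=\delta$ and $r=|x|$ we get $v(x)\le C\delta|x|^{\kappa-1}$. With $r=\delta$ and $s$ a small fixed multiple of $\delta$ we get $v(z+s\one)\le v(x)/2$. The mean value theorem and Harnack's inequality for the non-negative $\LL$-harmonic function $\one\cdot\nabla v$ now give $\one\cdot\nabla v(x)\ge cv(x)/\delta$.

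Put $w=v^{2/\kappa}$ and $t=w/\ell$. Since $\kappa\le2$ and $x\ge\delta\one$,
\begin{equation}\label{wt}
\LL w\ge0,\qquad c\delta^2\le w\le C\delta|x|,\qquad t\le C\delta,\qquad|\nabla t|\ge ct/\delta .
\end{equation}
When $\delta/\ell$ is small, the last bound follows from $\one\cdot\nabla\log t\ge c/\delta-d_0/\ell$. Otherwise it follows from Euler's identity $x\cdot\nabla t=t$.

Given $M\ge1$, define $F$ on $[0,\infty)$ by
\[
F(0)=0,\qquad F'(0)=1,\qquad F''(s)=M\frac{\gamma(s+s_0)}{s+s_0}.
\]
By \eqref{llogl} we can take $s_0$ so large that $F'\le2$ and $M\gamma(s_0)\le1$. Then $sF''(s)\le1$ and $s^2|F'''(s)|\le2$. Let $\phi=\ell\,(F(t)-F(s_0))$ on $K$, and consider a point $x$ with $t(x)\ge s_0$. In this paragraph the constants do not depend on $M$ or $s_0$. Harnack's inequality and the interior derivative estimates for $v$ show that the derivatives of $\phi$ of order $r=0,1,2,3$ are bounded by $Cw(x)\delta^{-r}$ on the ball of radius $\delta/2$ about $x$. Since $\ell$ is linear, \eqref{wt} gives
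\[
\LL\phi=F'(t)\LL w+\tfrac12\ell F''(t)\,\nabla t\cdot\Sigma\nabla t\ge cM\gamma(\delta)w\delta^{-2}\qquad\text{at }x .
\]
Now expand $\phi(x+\xi)$ to second order on $\{|\xi|\le\delta/2\}$. The remainder and the errors caused by truncating the moments are together at most
\[
Cw\big(\delta^{-3}\e[|\xi|^3;|\xi|\le\delta/2]+\delta^{-2}\e[|\xi|^2;|\xi|>\delta/2]\big)\le C\gamma(\delta)w\delta^{-2}.
\]
For $M$ large enough we obtain $\e[\phi(x+\xi);|\xi|\le\delta/2]\ge\phi(x)$.

Fix such an $M$ and let $f=\phi_+$ on $K$. The required inequality has been proved where $f>0$ and is trivial elsewhere. The bounds on $f$ follow from $w-2s_0\ell\le\phi\le2w$.
\end{proof}

The third lemma controls a subcritical coordinate under the weight $|S^I_n|^2$.

\begin{lemma}\label{lem:block}
Assume \eqref{llogl}, let $j\notin I$ and $\mathcal B_n=\{S^j_l<0\text{ for some }n<l\le3n\}$. Then
\[
\sum_{n\in\{1,2,4,8,\dots\}}\e\big[1+|S^I_{3n}|^2/n;\,\mathcal B_n\big]<\infty .
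\]
\end{lemma}

\begin{proof}
Write $X=Y^j$ and $J=J_j$. Let $\bar\xi_l$ be obtained by centring $\xi_l\mathbf 1_{\{|\xi_l|\le\sqrt n\}}$. We have
\[
\frac1n\,\e\Big|\sum_{l\le3n}(\xi_l-\bar\xi_l)\Big|^2\le3\,\e[|\xi|^2;|\xi|>\sqrt n],
\]
which is summable over the powers of $2$ by \eqref{llogl}. We may therefore replace the weight by $\Lambda=1+|\sum_{l\le3n}\bar\xi_l|^2/n$. Let $\Lambda_i$ be the same expression without the $i$-th summand. Since $|\bar\xi_l|\le2\sqrt n$, we have $\Lambda\le9\Lambda_i$ and $\e\Lambda_i^2\le C$.

Say that a finite sequence of steps has property $\mathcal E(y)$ if all of them are at least $-y$ and, for some $l\ge n$, the sum of the first $l$ is less than $y$. Let $y\ge y_0$. By Lemma \ref{lem:J}(iii), the process $e^{-S^j_l/y}\mathbf 1_{\{X_1,\dots,X_l\ge-y\}}$ is a supermartingale with mean at most $e^{-cn/J(y)}$ at time $n$. By the maximal inequality, $\mathcal E(y)$ has probability at most $e^{1-cn/J(y)}$.

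On $\mathcal B_n$ there are two possibilities. Either $X_1,\dots,X_{3n}$ has property $\mathcal E(y_0)$, or its smallest term is $X_i=-y<-y_0$ and the remaining $3n-1$ steps have property $\mathcal E(y)$. In the second case we condition on the $i$-th step. The Cauchy--Schwarz inequality gives
\[
\e[\Lambda;\mathcal B_n]\le Ce^{-cn}+Cn\,\e\big[e^{-cn/J(X_-)};X_->y_0\big].
\]
The sum over the powers of $2$ is at most $C+C\,\e J(X_-)$, which is finite by Lemma \ref{lem:J}(ii).
\end{proof}

We can now prove the classification. It places no condition on the subcritical coordinates or on their dependence on $(Y^I,V)$.

\begin{theorem}\label{thm:main}
Let $(Y^I,V)$ be centred with a finite non-degenerate covariance matrix. If $d_0\ge2$, assume also \eqref{llogl}. Then $(W,Z)$ is recurrent if and only if $\kappa+k\le2$.
\end{theorem}

\begin{proof}
We use the standard bound $\sup_z\p(Z_n=z)\le Cn^{-k/2}$. By \eqref{rev} and the Markov property at time $\lfloor n/2\rfloor$,
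\[
\p(W^I_n\le x,Z_n=0)\le Cn^{-k/2}\,\p(\tau_x>\lfloor n/2\rfloor).
\]
The last factor equals $1$ if $d_0=0$, is $O(n^{-1/2})$ if $d_0=1$, and is controlled by Lemma \ref{lem:super} if $d_0\ge2$. In each case the right side is summable when $\kappa+k>2$, which proves transience.

Let $\kappa+k\le2$. If $d_0\le1$, recurrence follows from Theorem \ref{thm:one}, Proposition \ref{prop:WZ} and the recurrence of centred finite variance walks in dimensions one and two. There remains the case $d_0\ge2$, $k=0$, $\kappa\le2$.

Take $f$ from Lemma \ref{lem:sub}, fix $x$ with $f(x)\ge1$, and put $Q_n=x+S^I_n$. For $y>0$ let
\[
\zeta=\tau_x\wedge\inf\{n:y+S^j_n<0\text{ for some }j\notin I\}.
\]
By \eqref{rev} and Lemma \ref{lem:dich}, it suffices to find $y$ with $\e\zeta=\infty$. For $i\ge0$ set
\[
a_i=\e[f(Q_{2^i});\zeta>2^i],\qquad b_i=\e[2^i+|Q_{2^i}|^2;\zeta>2^i],
\]
and let $a^*_i$, $b^*_i$ be the running maxima. No constant below depends on $y$.

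\smallskip
\noindent\textit{Step 1: $b^*_i\le C_0(1+a^*_i)$.} Let $n=2^i$, $L\ge1$ and $g(z)=|z|^4/(|z|^2+Ln)$. Then $|z|^2\le g(z)+Ln$, and the second derivatives of $g$ are bounded by $C\min\{1,|z|^2/(Ln)\}$. Hence
\[
\e g(z+\xi)-g(z)\le C|z|^2/(Ln)+C\gamma(\sqrt n).
\]
Conditioning at the preceding power of $2$ gives $\e[|Q_l|^2;\zeta>l]\le Cb^*_i$ for $1\le l<n$. Also $\sum_{l<n}\p(\zeta>l)\le1+ib^*_i$. Summing the increments of $\e[g(Q_l);\zeta>l]$, we get
\begin{equation}\label{trunc}
b_i\le(L+1)\,n\,\p(\zeta>n)+C+C\big(L^{-1}+i\gamma(2^{i/2})\big)b^*_i .
\end{equation}

Next, split $\{\zeta>n\}$ according to whether $\delta(Q_n)\le\varepsilon\sqrt n$, or $|Q_n|>\sqrt n/\varepsilon$, or neither. Let $n$ be large, depending on $\varepsilon\in(0,1)$. By \eqref{conc}, the first part has probability at most $C\varepsilon\,\p(\zeta>n/2)$. The second has probability at most $\varepsilon^2b_i/n$. On the third, $f(Q_n)\ge c\varepsilon^2n$. Thus
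\[
n\,\p(\zeta>n)\le C\varepsilon b^*_i+C\varepsilon^{-2}a_i .
\]
Insert this in \eqref{trunc}, choose $L$ large and then $\varepsilon$ small, and recall that $i\gamma(2^{i/2})\to0$. We obtain $b_i\le\frac12b^*_i+C(1+a_i)$ for large $i$. As $b_i\le C2^i$, this holds for all $i$ after enlarging $C$. Taking maxima proves the claim.

\smallskip
\noindent\textit{Step 2: $\inf_ia_i>0$ for large $y$.} The process $f(Q_n)\mathbf 1_{\{\tau_x>n\}}$ is a submartingale. Therefore $a_{i+1}\ge a_i-e_i$, where
\[
e_i=\e\big[f(Q_{2^{i+1}});\,2^i<\zeta\le2^{i+1}<\tau_x\big].
\]
Let $i\ge1$ and $n=2^{i-1}$. On the event above we have $\zeta>n$, and $S^j_l<S^j_n$ for some $j\notin I$ and $l\in(2n,4n]$. Furthermore,
\[
f(Q_{4n})\le C\big(n+|Q_n|^2\big)\big(1+|Q_{4n}-Q_n|^2/n\big).
\]
The Markov property at time $n$ and Lemma \ref{lem:block} give $e_i\le\varepsilon_ib_{i-1}$, where the numbers $\varepsilon_i$ are summable and independent of $y$.

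Fix $i_0\ge1$ with $3C_0\sum_{i\ge i_0}\varepsilon_i\le1/4$. As $y\to\infty$, each $e_i$ tends to $0$, and $a_0\to\e f(x+\xi)\ge1$. Fix $y$ such that $a_0\ge1/2$ and $\sum_{i<i_0}e_i\le1/8$. Step 1 then gives $b^*_N\le3C_0a^*_N$, so for every $N$
\[
a_N\ge a^*_N-\sum_{i<N}e_i\ge\tfrac34a^*_N-\tfrac18\ge\tfrac14 .
\]

If $\e\zeta$ were finite, the martingale $Q_{n\wedge\zeta}$ would be bounded in $L^2$. Its supremum would be square integrable by Doob's inequality, and dominated convergence would give $a_N\to0$. Hence $\e\zeta=\infty$.
\end{proof}

Our last example shows that \eqref{llogl} is sharp, and that a subcritical coordinate can destroy recurrence even if all variances are finite. As in \cite[Example 4]{DW3}, the steps are chosen so that a quadratic harmonic function vanishes at the exit point.

\begin{example}\label{ex:log}
Let $d=3$ and $k=0$. For $l\ge1$ put $r_l=2^{20^l}$ and $\eta_l=l\,20^{-l}$. Let $Y=(r_l,r_l,-r_l)$ with probability $\eta_l/r_l^2$, and call this a jump of type $l$. Write $\mu_s=\sum_l\eta_lr_l^{s-2}$ and give each of the four points $(s_1,s_2,1)$, $s_1,s_2\in\{-1,1\}$, the positive mass
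\[
\tfrac14\big(1-\mu_0-\mu_1(s_1+s_2)-\mu_2s_1s_2\big).
\]
Then $Y^1$ and $Y^2$ are centred and uncorrelated, so $\kappa=2$. Moreover, $\e Y^3>0$ and $\e[|Y|^2\log^\theta(1+|Y|)]<\infty$ for every $\theta<1$. We claim that $(W^1,W^2)$ is recurrent while $W$ is transient.

Let $Q_n=(1+S^1_n,1+S^2_n)$ and $H(x)=x_1x_2$. The martingale $H(Q_n)$ starts at $1$. Since $Y^1,Y^2\ge-1$ are integers, it equals $0$ when $(S^1,S^2)$ first leaves the closed quadrant. If this exit time had finite mean, the stopped martingale would have an integrable supremum, which is impossible. So $(W^1,W^2)$ is recurrent.

Now let $\zeta$ be the exit time of $S$ from $[0,\infty)^3$. Put $u_n=\p(\zeta>n)$, $a_n=\e[H(Q_n);\zeta>n]$ and $\alpha_l=a_{r_l}$. As $Y^3\le1$, a jump of type $\ge l$ at a time $\le r_l$ leads out of the octant. Hence $a_{n+1}\le a_n-\eta_lu_n$ for $n<r_l$. For $l\ge2$ this gives
\begin{equation}\label{phase}
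\sum_{n<r_l}u_n\le20^l,\qquad\sum_{r_{l-1}\le n<r_l}u_n\le\alpha_{l-1}/\eta_l .
\end{equation}
Let $\Pi(x)=x_1^3x_2+x_1x_2^3$ and $m_n=\e[\Pi(Q_n);\zeta>n]$. On the closed quadrant $\Pi\ge H^2$. Let $\bar Y$ equal $0$ on jumps of type $\ge l$ and $(Y^1,Y^2)$ otherwise. The expectations of $\bar Y^1$, $\bar Y^2$ and $\bar Y^1\bar Y^2$ are negative. Expanding the polynomial therefore gives
\[
\e\Pi(x+\bar Y)\le\Pi(x)+CH(x)+Cr_{l-1}^4|x|,\qquad x_1,x_2\ge1 .
\]
By \eqref{phase}, for $n<r_l$ we have
\[
\e[|Q_n|;\zeta>n]\le\big(u_n\e|Q_{n\wedge\zeta}|^2\big)^{1/2}\le C20^l(n+1)^{-1/2}.
\]
Summing the increments of $m_n$, we find for $\sqrt{r_l}\le n<r_l$ that
\[
m_n\le C\big(r_{l-1}+n\alpha_{l-1}+r_{l-1}^420^l\sqrt n\big)\le Cn\big(\alpha_{l-1}+20^l/r_{l-1}\big).
\]
For these $n$, the Cauchy--Schwarz inequality gives $u_n\ge a_n^2/m_n\ge\alpha_l^2/m_n$. We sum over them and compare with \eqref{phase}. Since $\eta_l\log r_l=l\log2$, the result is
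\[
\alpha_l\le Cl^{-1/2}\big(\alpha_{l-1}+20^l/r_{l-1}\big).
\]
Consequently $\sum_l20^l\alpha_l<\infty$. Now \eqref{phase} gives $\mathcal G(0)=\sum_nu_n<\infty$, and $W$ is transient by Lemma \ref{lem:dich}.
\end{example}

\begin{remark}
Conditions \eqref{pq} and \eqref{llogl} are sharp as hypotheses on moments, and \eqref{test} is exact for tightness at the zeros of the critical coordinate. We do not claim that any of them is necessary for recurrence of an individual process. For instance, if $I=\{1\}$ and $Y^1$ is symmetric, then $W$ is recurrent by Corollary \ref{cor:heavy}, whatever the tails are.
\end{remark}

\end{document}
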